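# Limits of Stochastic Quantization for Nash Equilibrium Seeking under Per-Iteration (0, δ)-Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic quantization can shorten the messages of a distributed Nash equilibrium seeking algorithm and make each iteration $(0,\delta)$-differentially private. We determine how fast such algorithms can converge in smooth, strongly monotone aggregative games, when $\delta\le 1/2$ and the compressor is the only source of randomness. For scalar actions on a complete graph, the best asymptotic contraction factor of the mean square error with the standard stochastic quantizer is exactly $1-3\delta/4$, for any number of levels from three upward. A different two-bit compressor gives $1-\delta$, and no larger alphabet improves on it. We also find the exact one-bit factor. For $n$-dimensional actions on any fixed connected graph, the best convergence exponent of the element-wise quantizer is $(2+o(1))\frac{\ln n}{n}\ln\frac1{1-\delta}$ as $n\to\infty$. This is smaller, by a factor of order $n/\ln n$, than what one bit per coordinate allows.

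## I. Introduction

In a networked aggregative game, a player must learn about the average action from its neighbors. The messages use bandwidth and expose the players' objective functions. Distributed Nash equilibrium (NE) seeking therefore involves a trade-off among speed, message length and privacy.

Ye et al. [3] obtained differential privacy (DP) by adding noise, and Chen et al. [4] combined noise with compression. Both methods reach only a neighborhood of the NE. Without privacy, linear convergence with finitely many bits per message is known; see, e.g., [7].

Building on Wang and Başar [2], Huo et al. [1] used the randomness of an element-wise stochastic quantizer as the privacy mechanism. Their algorithm, CP-DNES, is shown to converge to the exact NE in mean square, with a stated polynomial rate of exponent at most $2/3$. Its $k$-th iteration is $(0,\delta_k)$-DP, with $\delta_k$ growing logarithmically until it reaches one. They observe that dynamic scaling, the usual route to linear convergence, destroys their privacy bound, and they suggest adaptive compressors as a way to converge faster. Zhao et al. [5] extended the approach to coupling constraints. Meng and Ma [6] added a random event trigger and obtained an infinite-horizon guarantee for a narrower adjacency relation. These algorithms all use diminishing step sizes. To our knowledge, neither the best possible rate nor the best compressor was known. Table I summarizes the comparison.

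**Table I. Guarantees for private NE seeking**

| Work | Privacy | Convergence | Optimality of the rate |
|---|---|---|---|
| [3], [4] | $(\epsilon,0)$, added noise | to a neighborhood | not addressed |
| [1], [5] | $(0,\delta_k)$ per iteration, $\delta_k$ growing | exact, diminishing steps | not addressed |
| [6] | $(0,\delta)$, narrower adjacency | exact, diminishing steps | not addressed |
| This paper | $(0,\delta)$ per iteration, $\delta$ fixed | exact, linear | exact exponent on complete graphs |

Several of our tools come from information theory. Merhav [9] used Gallager's function [8] to bound the error of conveying a parameter over a fixed channel without feedback. The potential in our lower bound is of the kind used by Arıkan [11] and, with feedback, by Bunte and Lapidoth [12]. Our transmission scheme adapts Sahai's combination of list decoding and error-free control messages [10]. Private channels have no zero-error capacity, so our control messages have random length. Optimizing over private channels through their extreme points follows [13] and, for one bit, [14]. What is new here is the resulting rate for NE seeking and its evaluation for each compressor.

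The contributions are as follows. They assume a smooth, strongly monotone game, $\delta\le1/2$, and no randomness outside the compressor.

1. We prove a lower bound on the error of every private algorithm, and give an algorithm (**Algorithm 1**) that approaches its exponent on complete graphs. On other connected graphs the reciprocals of the two exponents differ by at most a constant independent of $\delta$ (**Theorem 1**).
2. For scalar actions we evaluate this exponent. Two bits are as good as any number of bits, while the quantizer of [1] is worse than a three-symbol compressor, however many levels it has (**Theorem 2**).
3. For $n$-dimensional actions we determine the exponent of the best compressor to within one symbol of alphabet size. We also show that the quantizer of [1] loses a factor of order $n/\ln n$ (**Theorem 3**).

*Notations:* $\|\cdot\|$ is the Euclidean or induced norm, and $\mathbf P_{\mathcal X}$ is the projection onto $\mathcal X$. For laws on a finite set, $\mathrm{TV}(P,P')=\frac12\sum_y|P(y)-P'(y)|$, and $\mathrm{KL}$ is the relative entropy in nats. Throughout,
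$$0<\delta\le\tfrac12,\qquad \Lambda=\ln\frac1{1-\delta}.$$

## II. Preliminaries and Problem Statement

### A. Attacker and DP

There are $N\ge2$ players. Player $i$ has a private objective function $f_i$ and an action in $\mathbb R^n$. At each iteration it broadcasts to its neighbors one symbol from an alphabet of size $M\ge2$. An eavesdropper sees the list $o_k$ of all messages sent before iteration $k$.

**Definition 1 (Compressors).** We identify a compressor with the set $\mathcal P$ of output laws it can produce, and consider two types.

- The *unrestricted compressor* $\mathcal U_M$ contains all laws on $M$ symbols.
- The *stochastic quantizer* $\mathcal R_\ell$ of [1] has $\ell\ge3$ consecutive multiples of $\theta$ as levels, so $M=\ell^n$. It rounds the coordinates of its input independently. A coordinate $(l+p)\theta$, with $l$ an integer and $p\in[0,1)$, becomes $(l+1)\theta$ with probability $p$ and $l\theta$ otherwise.

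**Definition 2 (Algorithms).** In an algorithm using $\mathcal P$, player $i$ draws its message at iteration $k$ from a law $W_{i,k}(\cdot\mid f_i,o_k)\in\mathcal P$, independently of the other players given $o_k$. This law and the action $x_{i,k}$ are arbitrary functions of $f_i$ and of the earlier messages of player $i$ and its neighbors.

For $\mathcal R_\ell$ this permits any step sizes, scaling, shifting, error feedback or nonlinear coding of the input. As in [1], all randomness comes from the compressor. Randomizing its input would amount to using a different compressor.

**Definition 3 (Per-iteration DP).** An algorithm is *$\delta$-private* if, for all $i$, $k$, $o_k$ and all objective functions $f_i,f_i'$,
$$\mathrm{TV}\big(W_{i,k}(\cdot\mid f_i,o_k),\,W_{i,k}(\cdot\mid f_i',o_k)\big)\le\delta .$$

This is $(0,\delta)$-DP of one iteration given the same past observations, the quantity bounded in [1, Theorem 2].

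*Remark 1.* CP-DNES fits this model. Its quantizer input is $x_{i,k}$ plus a function of past messages, so it is $\delta$-private once $\theta\ge\sqrt n\max_i\operatorname{diam}(\mathcal X_i)/\delta$, where $\mathcal X_i$ is the action set. Definition 3 does not protect the whole transcript. With this adjacency no exactly convergent algorithm can: in the games of Appendix D, the attacker can compute the action of player 2, whose limit identifies $f_1$.

### B. Problem Formulation

Player $i$ minimizes $f_i(x_i,h(\mathbf x))$ over $\mathcal X_i$, where $h(\mathbf x)=\frac1N\sum_jx_j$. Each $\mathcal X_i\subset\mathbb R^n$ is compact and convex with nonempty interior, and $\mathcal X=\prod_i\mathcal X_i$. Let $\phi_i(\mathbf x)$ be the gradient of $x_i\mapsto f_i(x_i,h(\mathbf x))$, and let $\Phi=\mathrm{col}(\phi_i)$. Fix constants $L>m>0$, $H>0$ and $C\ge L\operatorname{diam}\mathcal X$. These constants, the action sets and the graph are public.

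**Assumption 1.** The graph is undirected and connected.

**Assumption 2.** Each map $x_i\mapsto f_i(x_i,h(\mathbf x))$ is convex. The map $\Phi$ is $L$-Lipschitz, and $\|\Phi\|\le C$ on $\mathcal X$. The NE $\mathbf x^*$ satisfies
$$(\mathbf x-\mathbf x^*)^\top(\Phi(\mathbf x)-\Phi(\mathbf x^*))\ge m\|\mathbf x-\mathbf x^*\|^2\quad\text{for all }\mathbf x\in\mathbb R^{Nn}.$$

**Assumption 3.** The Jacobian $\nabla\Phi$ exists and is $H$-Lipschitz.

Assumptions 1 and 2 are of the form used in [1]. Assumption 3 is additional, and only our algorithm needs it. It holds for all quadratic games.

**Definition 4.** For a given algorithm, let $\mathrm{err}_T$ be the supremum of $\mathbb E\|\mathbf x_T-\mathbf x^*\|^2$ over all games satisfying Assumptions 2 and 3. The *optimal exponent* is
$$E^*(\mathcal P)=\sup\ \liminf_{T\to\infty}\Big(-\frac1T\ln \mathrm{err}_T\Big),$$
where the supremum is over $\delta$-private algorithms using $\mathcal P$.

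## III. Algorithm Development

A *private family* is a finite list $W=(W_j)$ of laws in $\mathcal P$ whose pairwise TV distances are at most $\delta$. For probability weights $Q=(Q_j)$ and $\rho>0$, put
$$F_\rho(Q,W)=\sum_y\Big(\sum_jQ_jW_j(y)^{1/(1+\rho)}\Big)^{1+\rho}.$$
Thus $-\ln F_\rho$ is Gallager's function. Taking the infimum over private families and weights, define
$$\Gamma=\inf F_{2/n}(Q,W),\qquad r=\max\{1-\delta,\Gamma\},\qquad \bar E=-\ln r. \tag{1}$$

The basic operation sends an index without error, in a random number of private iterations.

**Lemma 1.** *Let $W$ be a private family with weights $Q$. Let $0<\rho\le2$, and let $\lambda>0$ satisfy $e^{-\lambda}>\max\{1-\delta,F_\rho(Q,W)\}$. There is a constant $B$ such that, for every $K$, a player can transmit any index in $\{1,\dots,K\}$ with the following properties.*

1. *At each iteration, given the past messages, the laws used for the different indices form a private family.*
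2. *The player's messages determine the duration $\tau$ and, almost surely, the index.*
3. *For every index, $\mathbb E e^{\lambda\tau}\le BK^\rho$.*

*Proof.* The scheme is constructed in Appendix B. ∎

In an *exchange*, all players run Lemma 1 simultaneously, and a player that has finished sends a fixed idle symbol. On a complete graph the exchange ends when the last player finishes.

On other graphs the indices are then relayed along a breadth-first spanning tree. A packet consists of a start symbol and $N$ fields of $\lceil\log_MK\rceil$ symbols. Once a player has finished and has heard from all its children, it sends a packet with the indices of its subtree. The root's packet is then repeated down the tree without delay. Every player knows its depth, so all know when the exchange ends. Each player fills in its own field with the index *decoded from its own earlier messages*. Packets are therefore functions of past messages and cost no privacy.

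Let $D=0$ for a complete graph, and let $D$ be the diameter otherwise. An exchange lasts at most
$$\max_i\tau_i+2D\big(N\lceil\log_MK\rceil+1\big) \tag{2}$$
iterations.

Algorithm 1 combines exchanges with a zooming quantizer [15] and a Newton method for variational inequalities [16] whose Jacobian is frozen. For a zoom factor $A\ge2$, set
$$\gamma=\frac m{4A},\quad d=\frac{\gamma}{4H},\quad \varepsilon_s=2\gamma dA^{-s},\quad \eta=\frac m{L^2},\quad q=\sqrt{1-\frac{m^2}{L^2}}.$$

> **Algorithm 1.** Players keep fixed feasible actions until Step 3.
>
> 1. Start from a public $\mathbf z\in\mathcal X$, and choose $t_0$ with $q^{t_0}\operatorname{diam}\mathcal X\le d/2$. Repeat $t_0$ times: exchange rounded gradients to obtain $\mathbf v$ with $\|\mathbf v-\Phi(\mathbf z)\|\le(1-q)d/(2\eta)$, and set $\mathbf z\leftarrow\mathbf P_{\mathcal X}[\mathbf z-\eta\mathbf v]$.
> 2. Exchange rounded gradients and Jacobian rows to obtain $\mathbf v$ and $J$ with $\|\mathbf v-\Phi(\mathbf z)\|\le\gamma d$ and $\|J-\nabla\Phi(\mathbf z)\|\le\gamma/2$. Set $\mathbf c_0=\mathbf v-J\mathbf z$.
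> 3. For $s=0,1,2,\dots$:
>    - Compute and play the point $\mathbf z_s\in\mathcal X$ with $(\mathbf c_s+J\mathbf z_s)^\top(\mathbf x-\mathbf z_s)\ge0$ for all $\mathbf x\in\mathcal X$.
>    - Player $i$ rounds the $i$-th block of $\Phi(\mathbf z_s)-J\mathbf z_s-\mathbf c_s$ to the nearest point of a public $\varepsilon_s/(2A\sqrt N)$-net of the ball of radius $2\varepsilon_s$ in $\mathbb R^n$.
>    - Exchange the indices of these points, and add the stacked points to $\mathbf c_s$ to obtain $\mathbf c_{s+1}$.

Steps 1 and 2 use a fixed number of exchanges with fixed finite index sets, because $\|\Phi\|\le C$ and $\|\nabla\Phi\|\le L$ on $\mathcal X$. By the usual volume bound, the nets in Step 3 can be chosen with
$$K\le(1+8A\sqrt N)^n\le(9A\sqrt N)^n \tag{3}$$
points. If a step is undefined, as may happen for a game outside the class or an impossible history, a fixed default is used. The function $f_i$ affects the messages only through the indices passed to Lemma 1. Hence Algorithm 1 is $\delta$-private.

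## IV. Convergence Analysis

Exchanges are error-free, so the points $\mathbf z_s$ are deterministic and only their timing is random.

**Lemma 2.** *Under Assumptions 1–3, every $\mathbf z_s$ is well defined and $\|\mathbf z_s-\mathbf x^*\|\le2\varepsilon_s/m$.*

*Proof.* This is shown by induction in Appendix C. ∎

**Theorem 1.** *Let Assumptions 1–3 hold, let $\mathcal P$ be $\mathcal U_M$ or $\mathcal R_\ell$, and put $c_G=nND/\ln M$.*

*(a) There is $c>0$ such that, for all sufficiently large $T$, every $\delta$-private algorithm using $\mathcal P$ satisfies*
$$\mathrm{err}_T\ge c\max\{(1-\delta)^T,\ T^{-2/n}\,\Gamma^T\}.$$

*(b) For every $0<\mu<\bar E/(1+c_G\bar E)$, Algorithm 1 with suitable parameters satisfies $\mathrm{err}_T=O(e^{-\mu T})$.*

*Consequently,*
$$\frac1{\bar E}\le\frac1{E^*}\le\frac1{\bar E}+c_G. \tag{4}$$
*In particular, $E^*=\bar E$ on a complete graph.*

*Proof.* For (a), we use quadratic games in which player 2 must learn an $n$-dimensional parameter of player 1. For (b), each exchange in Step 3 divides the bound on the squared error by $A^2$, while the exponential moment of its duration is at most $A^2/2$. Appendix D gives both arguments. ∎

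*Remark 2.* The exponent $\bar E$ does not depend on $N$, the graph or the condition number. Since $\bar E\le\Lambda$, (4) gives $E^*/\bar E\to1$ as $\delta\to0$ on every fixed connected graph.

## V. Privacy–Compression Analysis

We now evaluate the factor $r$ in (1). By Theorem 1, it is the optimal contraction factor on a complete graph, and no algorithm has a smaller factor on any graph.

**Theorem 2.** *Let $n=1$ and $0<\delta\le1/2$.*

*(a) For $\mathcal U_2$, with $s=1-(1-\delta)^{1/3}$,*
$$r=\Big(1+\sqrt{s^3/\delta}\Big)^{-2}=1-\frac{2\delta}{3\sqrt3}+O(\delta^2).$$

*(b) For $\mathcal R_\ell$ with any $\ell\ge3$, $\ r=1-\frac34\delta$.*

*(c) For $\mathcal U_3$, $\ 1-\frac{4\delta}{3\sqrt3}-O(\delta^2)\le r\le1-\frac{4\delta}{3\sqrt3}$.*

*(d) For $\mathcal U_M$ with any $M\ge4$, $\ r=1-\delta$.*

*Proof.* Appendix E treats the four cases. ∎

The optimal two-bit compressor uses the three laws
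$$(1-2\delta,\,0,\,\delta,\,\delta),\qquad(1-2\delta,\,\delta,\,0,\,\delta),\qquad(1-2\delta,\,\delta,\,\delta,\,0). \tag{5}$$
Any two are at distance $\delta$, yet a symbol that excludes one of the three appears with probability $2\delta$. The scalar stochastic quantizer cannot produce these laws, because each of its laws is supported on two adjacent levels.

For small $\delta$, the family (5) has enough slack to absorb the relaying time.

**Corollary 1.** *Under Assumptions 1–3, if $n=1$, $M\ge4$ and $c_G\Lambda\le1/8$, then $E^*(\mathcal U_M)=\Lambda$.*

*Proof.* The argument is at the end of Appendix E. ∎

*Remark 3.* As $\delta\to0$, the exponent per bit, $E^*(\mathcal U_M)/\log_2M$, is about $0.385\delta$, $0.486\delta$ and $0.5\delta$ for $M=2,3,4$, and it decreases thereafter. For scalar actions, strong privacy and fixed-length messages, two bits therefore minimize the total communication needed for high accuracy.

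For vector actions no finite alphabet reaches $1-\delta$, and the loss of the stochastic quantizer grows with the dimension.

**Theorem 3.** *Let $n\ge2$ and $0<\delta\le1/2$.*

*(a) For $\mathcal U_M$,*
$$1-\delta\big(1-M^{-2/n}\big)\le r\le1-\delta\big(1-(M-1)^{-2/n}\big).$$

*(b) For $\mathcal R_\ell$, as $n\to\infty$ and uniformly in $\ell\ge3$ and $\delta$,*
$$\bar E=\frac{2\Lambda}n\big(\ln n+O(\ln\ln n)\big).$$

*Proof.* Both parts are proved in Appendix F. ∎

**Corollary 2.** *Under Assumptions 1–3, on a fixed graph and as $n\to\infty$,*
$$E^*(\mathcal R_\ell)=(2+o(1))\frac{\Lambda\ln n}n,\qquad \Big(\frac3{2\delta}+\frac{ND}{\ln2}\Big)^{-1}\le E^*(\mathcal U_{2^n})\le\Lambda .$$

*Proof.* For $\mathcal R_\ell$ we have $c_G\le ND$ and $\bar E\to0$. For $\mathcal U_{2^n}$ we have $c_G=ND/\ln2$, and $(2^n-1)^{2/n}\ge3$ gives $\bar E\ge2\delta/3$. Apply (4). ∎

*Remark 4.* On a complete graph, Theorem 3(a) shows that $n+1$ symbols already give an exponent of at least $(2-o(1))\delta\ln n/n$. Up to the factor $\Lambda/\delta\le2\ln2$, the quantizer's $n\log_2\ell$ bits thus achieve what about $\log_2n$ well-chosen bits achieve.

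## VI. Numerical Illustration

Table II lists $\ln10/\bar E$ for scalar actions. On a complete graph, this is the optimal asymptotic number of iterations per tenfold reduction of the mean square error. The entries are computed from Theorem 2 and are not simulation results.

**Table II. Iterations per tenfold error reduction**

| $\delta$ | One bit | Stochastic quantizer, any $\ell\ge3$ | Two bits or more |
|---|---|---|---|
| 0.5 | 9.3 | 4.9 | 3.3 |
| 0.1 | 57.4 | 29.5 | 21.9 |
| 0.01 | 595.8 | 305.9 | 229.1 |

For the five-player ring used in [1] and $M=4$, we have $c_G=10/\ln4$. Relaying then adds at most 17 iterations per tenfold reduction. At $\delta=0.01$, Corollary 1 shows that it adds nothing to the last column.

## VII. Conclusion and Future Work

For smooth, strongly monotone games, a fixed per-iteration privacy level is compatible with linear convergence to the exact NE, even with the quantizer of [1]. That quantizer is nevertheless suboptimal. It loses a constant factor in the exponent for scalar actions on complete graphs, and a factor of order $n/\ln n$ in dimension $n$.

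Algorithm 1 serves to establish these limits. Its codebooks are exponential in $n$, it needs the constants of the game class, and we have not controlled its transient. An efficient scheme with the same exponent would be useful. The exact exponent also remains open on incomplete graphs for general $\delta$, and without Assumption 3.

## Appendix

### A. Useful Lemmas

Write $a=1/(1+\rho)$. For a nonnegative vector $V$, the power mean $\|V\|_a=(\sum_jQ_jV_j^a)^{1/a}$ is concave and homogeneous in $V$, and nondecreasing in $a$. Hence $F_\rho$ is concave in $W$ and nonincreasing in $\rho$. It is also convex in $Q$.

Put $\Delta(V)=\sum_jQ_jV_j-\|V\|_a\ge0$. With $W(y)=(W_j(y))_j$,
$$1-F_\rho(Q,W)=\sum_y\Delta(W(y)). \tag{6}$$

**Lemma 3.** *Let $p_t=\sum_{j:V_j>t}Q_j$, and let $R$ be any law. Then*
$$\Delta(V)\le\int_0^\infty\big(p_t-p_t^{1+\rho}\big)\,dt, \tag{7}$$
$$-\ln F_\rho(Q,W)\le\rho\max_j\mathrm{KL}(W_j\|R). \tag{8}$$

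*Proof.* The functional $\Delta$ is convex and homogeneous, hence subadditive. The decomposition $V=\int_0^\infty\mathbf 1\{V>t\}\,dt$ is a finite positive combination of indicators, and $\Delta(\mathbf 1\{V>t\})=p_t-p_t^{1+\rho}$. This gives (7). The inequalities of Hölder and Jensen give
$$F_\rho^{\,a}\ge\sum_jQ_j\sum_yW_j(y)^aR(y)^{1-a}\ge\sum_jQ_je^{-(1-a)\mathrm{KL}(W_j\|R)}.$$
Since $(1-a)/a=\rho$, (8) follows. ∎

Taking $R$ uniform in (8) shows $\Gamma>0$. A private family of two distinct laws shows $\Gamma<1$, by (6).

**Lemma 4.** *On two symbols, the minimum of $F_2$ over private families and weights is $(1+\sqrt{s^3/\delta})^{-2}$, where $s=1-(1-\delta)^{1/3}$. It is attained by the Bernoulli laws with parameters $0$ and $\delta$, and it is at least $\sqrt{1-\delta}$.*

*Proof.* The Bernoulli parameters of a private family can be written as $b+\delta t_j$, with $b\in[0,1-\delta]$ and $t_j\in[0,1]$. By concavity, $F_2$ is minimized at a vertex of this box. After swapping the symbols if necessary, all parameters are then $0$ or $\delta$. If $p$ is the total weight of the parameter $\delta$, then
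$$F_2=g(p):=\delta p^3+(1-sp)^3.$$
For $0\le p\le1/s$, Hölder's inequality gives
$$1=sp+(1-sp)\le\big(1+\sqrt{s^3/\delta}\big)^{2/3}g(p)^{1/3},$$
with equality at some $p$. This $p$ lies in $(0,1)$, because $g$ is convex on $[0,1/s]$ and $g(0)=g(1)=1$.

Finally, write $u=1-s=e^{-t}$, so that $\delta=s(1+u+u^2)\ge3su$. Then
$$\sqrt{s^3/\delta}\le\frac{1-u}{\sqrt{3u}}=\frac2{\sqrt3}\sinh\frac t2\le\sinh\frac{3t}4\le e^{3t/4}-1.$$
The minimum is therefore at least $e^{-3t/2}=\sqrt{1-\delta}$. ∎

**Lemma 5.** *Suppose finitely many inputs of the scalar quantizer give a private family. Then they lie between two adjacent levels, or within $\delta\theta$ of a single level. In particular, their laws use at most three levels in total.*

*Proof.* Take $\theta=1$. If the first case fails, some level $l$ has inputs strictly on both sides. Let $v<l<v'$ be any two such inputs. The law of $v'$ puts mass $\min\{1,v'-l\}$ above $l$, and the law of $v$ puts none there. Hence $v'-l\le\delta$. Symmetrically, $l-v\le\delta$. ∎

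### B. Proof of Lemma 1

*Sending one bit.* Suppose $M\ge3$. The player sends an idle symbol with probability $1-\delta$, and otherwise one of two other symbols, chosen according to the bit. It stops at the first non-idle symbol. The quantizer $\mathcal R_\ell$ does this by shifting one coordinate by $\pm\delta\theta$ from an interior level. The duration $\sigma$ is geometric, and $\mathbb Ee^{\lambda\sigma}<\infty$ because $e^\lambda(1-\delta)<1$.

Suppose $M=2$. The player sends the non-idle symbol with probability $\delta$ in iterations whose parity equals the bit, and stays idle in the others. The duration is at most twice a geometric variable. By Lemma 4, $e^{-\lambda}>F_\rho\ge F_2\ge\sqrt{1-\delta}$, so again $\mathbb Ee^{\lambda\sigma}<\infty$.

In both cases the bit is received without error, and the two possible laws are at distance $\delta$. Let $\kappa$ bound $\mathbb Ee^{\lambda\sigma}$ for both values of the bit.

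*Sending an index.* Write $F=F_\rho(Q,W)$. Since $e^\lambda F<1$, we can choose an integer $b$ such that $\xi=\kappa^2e^{\lambda b}$ satisfies $\xi F^b\le1/2$. Give each of $2K$ indices an infinite codeword, with all letters drawn independently from $Q$.

The transmission runs in epochs. In each epoch the player sends the next $b$ letters of its codeword, using the law $W_j$ for letter $j$. The outputs of all letters sent so far determine the two most likely indices, with ties broken in a fixed way. The player then sends two bits, stating whether its index is the first and whether it is the second. It stops if either answer is yes. Property 1 holds by construction, and the index is decoded correctly upon stopping.

We use Gallager's list decoding estimate [8]. Condition on the first $t$ letters $\mathbf j$ of the true codeword and on their outputs $\mathbf y$. The other codewords are at least as likely as the true one independently, each with probability at most
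$$\pi=\sum_{\mathbf j'}Q(\mathbf j')\big(W_{\mathbf j'}(\mathbf y)/W_{\mathbf j}(\mathbf y)\big)^a.$$
The true index therefore misses the list with probability at most $\min\{1,(2K\pi)^2\}\le(2K\pi)^\rho$. Averaging over $(\mathbf j,\mathbf y)$ and using $1-a\rho=a$ bounds this probability by $(2K)^\rho F^t$.

Let $\nu$ be the number of epochs. Then $\mathbb P(\nu>k)\le(2K)^\rho F^{bk}$ for $k\ge0$. Given the codebook and the outputs of all letters, each epoch contributes a factor of at most $\xi$ to the exponential moment of $\tau$. Averaging also over the codebook,
$$\mathbb Ee^{\lambda\tau}\le\mathbb E\xi^\nu\le\sum_{k\ge0}\xi^{k+1}(2K)^\rho F^{bk}\le2\xi(2K)^\rho.$$
Some codebook meets this bound on average over its $2K$ indices. At least $K$ of them then satisfy $\mathbb Ee^{\lambda\tau}\le4\xi(2K)^\rho$. Fix that codebook publicly and use only these indices, leaving the decoder unchanged. This proves the lemma with $B=16\xi$. ∎

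### C. Proof of Lemma 2

The NE satisfies $\mathbf x^*=\mathbf P_{\mathcal X}[\mathbf x^*-\eta\Phi(\mathbf x^*)]$. By Assumption 2,
$$\|\mathbf P_{\mathcal X}[\mathbf z-\eta\mathbf v]-\mathbf x^*\|\le q\|\mathbf z-\mathbf x^*\|+\eta\|\mathbf v-\Phi(\mathbf z)\|.$$
Step 1 therefore ends with $\|\mathbf z-\mathbf x^*\|\le d$.

On the ball of radius $d$ about $\mathbf x^*$ we have $\|\nabla\Phi-J\|\le2Hd+\gamma/2=\gamma$. Hence $\Psi(\mathbf x)=\Phi(\mathbf x)-J\mathbf x$ is $\gamma$-Lipschitz on this ball. Assumption 2 gives $w^\top\nabla\Phi(\mathbf x^*)w\ge m\|w\|^2$ for all $w$, so $w^\top Jw\ge\frac m2\|w\|^2$. Thus $\mathbf z_s$ exists and is unique.

We show by induction that $\|\mathbf c_s-\Psi(\mathbf x^*)\|\le\varepsilon_s$. For $s=0$,
$$\|\mathbf c_0-\Psi(\mathbf x^*)\|\le\|\mathbf v-\Phi(\mathbf z)\|+\|\Psi(\mathbf z)-\Psi(\mathbf x^*)\|\le2\gamma d.$$
Assume the claim for $s$. Add the variational inequalities
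$$(\mathbf c_s+J\mathbf z_s)^\top(\mathbf x^*-\mathbf z_s)\ge0,\qquad(\Psi(\mathbf x^*)+J\mathbf x^*)^\top(\mathbf z_s-\mathbf x^*)\ge0.$$
This gives $\frac m2\|\mathbf z_s-\mathbf x^*\|^2\le\varepsilon_s\|\mathbf z_s-\mathbf x^*\|$, which is the bound of the lemma.

Since $2\varepsilon_s/m\le d$, it follows that
$$\|\Psi(\mathbf z_s)-\Psi(\mathbf x^*)\|\le2\gamma\varepsilon_s/m=\varepsilon_s/(2A).$$
So every block of $\Psi(\mathbf z_s)-\mathbf c_s$ lies in the ball covered by the net, and $\|\mathbf c_{s+1}-\Psi(\mathbf z_s)\|\le\varepsilon_s/(2A)$. The triangle inequality gives the claim for $s+1$. ∎

### D. Proof of Theorem 1

**Part (a).** Let $\beta=(L-m)/N$ and $G=mI_N+\beta\mathbf 1\mathbf 1^\top$. Consider
$$f_i(x_i,h)=\tfrac{m-\beta}2\|x_i\|^2+\beta N x_i^\top h-b_i^\top x_i,$$
for which $\Phi(\mathbf x)=(G\otimes I_n)\mathbf x-\mathbf b$. Fix an interior point $\bar{\mathbf x}$ of $\mathcal X$, and take
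$$\mathbf b=(G\otimes I_n)\bar{\mathbf x}+\zeta\,\mathrm{col}(u,0,\dots,0),\qquad u\in[0,1]^n.$$
For small $\zeta>0$ the zero of $\Phi$ lies in $\mathcal X$ for every $u$, and Assumptions 2 and 3 hold. Only $f_1$ depends on $u$. Since $G^{-1}=\frac1m(I_N-\frac\beta L\mathbf 1\mathbf 1^\top)$,
$$x_2^*=\bar x_2-\frac{\zeta\beta}{mL}u.$$
The action $x_{2,T}$ is a function of $o_T$ alone. It therefore suffices to bound $\sup_u\mathbb E\|\hat u(o_T)-u\|^2$ from below for every estimator $\hat u$.

Let $p_u(o)$ be the probability of the history $o$. If $\mathbf y=(y_1,\dots,y_N)$ are the next messages, then
$$p_u(o,\mathbf y)=p_u(o)\,W_u(y_1\mid o)\,V(y_2,\dots,y_N\mid o). \tag{9}$$
Here the law $V$ does not depend on $u$, and the laws $W_u(\cdot\mid o)$ are pairwise within distance $\delta$.

*The first bound.* Take $u,u'$ with $\|u-u'\|=1$. By (9), each iteration multiplies $\sum_o\min\{p_u(o),p_{u'}(o)\}$ by at least $1-\delta$. Also $\|\hat u-u\|^2+\|\hat u-u'\|^2\ge1/2$. One of the two mean square errors is therefore at least $(1-\delta)^T/4$.

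*The second bound.* Let $\langle\cdot\rangle$ denote the average over $u$ in the grid $\{0,\frac1K,\dots,\frac{K-1}K\}^n$. With $a=n/(n+2)$, define
$$Z_k=\sum_{o_k}\langle p_u(o_k)^a\rangle^{1/a}.$$
For a history $o$ with a nonzero term, take weights $Q_u\propto p_u(o)^a$. By (9),
$$\sum_{\mathbf y}\langle p_u(o,\mathbf y)^a\rangle^{1/a}=\langle p_u(o)^a\rangle^{1/a}F_{2/n}\big(Q,W(\cdot\mid o)\big)\ge\Gamma\langle p_u(o)^a\rangle^{1/a}.$$
Since $Z_0=1$, we obtain $Z_T\ge\Gamma^T$.

For a history $o$ of length $T$, put $w_u=\|u-\hat u(o)\|^2+K^{-2}$. As $a/(1-a)=n/2$, Hölder's inequality gives
$$\langle p_u(o)^a\rangle^{1/a}\le\langle p_u(o)w_u\rangle\,\langle w_u^{-n/2}\rangle^{2/n}. \tag{10}$$
A ball of radius $2^j/K$ contains at most $(3\cdot2^j)^n$ grid points. Hence the ball of radius $1/K$ about $\hat u(o)$, and each dyadic shell around it, contributes at most $6^n$ to $\langle w_u^{-n/2}\rangle$. Points at distance more than $1$ contribute at most $1$ in total. Thus $\langle w_u^{-n/2}\rangle\le C_n\ln(2K)$ for a constant $C_n$.

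Summing (10) over $o$ yields
$$\Gamma^T\le\Big(\sup_u\mathbb E\|\hat u-u\|^2+K^{-2}\Big)\big(C_n\ln(2K)\big)^{2/n}.$$
Choose $K=\lceil\Gamma^{-T}\rceil$. The mean square error is then at least $c'T^{-2/n}\Gamma^T-\Gamma^{2T}$ for some $c'>0$, which proves (a).

**Part (b).** Let $W,Q,\rho,\lambda$ be as in Lemma 1. We show that $\mathrm{err}_T=O(e^{-\mu T})$ for a suitable $A$ whenever
$$0<\mu\le\lambda,\qquad\mu\Big(\frac{n\rho}\lambda+2c_G\Big)<2. \tag{11}$$

Let $T_s$ be the duration of exchange $s$ in Step 3. By (2), (3), Lemma 1 and Jensen's inequality,
$$\mathbb E[e^{\mu T_s}\mid\text{past}]\le N(BK^\rho)^{\mu/\lambda}e^{2\mu D(N\log_MK+N+1)}\le B'A^{\mu(n\rho/\lambda+2c_G)},$$
where $B'$ does not depend on $A$, $s$ or the game. By (11), we can fix $A$ so large that the right side is at most $A^2/2$. The total duration of Steps 1 and 2 likewise has an exponential moment of order $\mu$ bounded by some $B''$, uniformly over the games.

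Let $S$ be the number of exchanges of Step 3 completed by time $T$. Markov's inequality gives
$$\mathbb P(S=s)\le B''e^{-\mu T}(A^2/2)^{s+1}.$$
Lemma 2 and the boundedness of $\mathcal X$ give $\|\mathbf x_T-\mathbf x^*\|^2\le C'A^{-2S}$ for a constant $C'$. Summing over $s$ gives $\mathrm{err}_T\le C'B''A^2e^{-\mu T}$.

Now take $\rho=2/n$. By (1), every $\lambda\in(0,\bar E)$ is admissible in Lemma 1 for some family. Condition (11) then reads $0<\mu<\lambda/(1+c_G\lambda)$. Letting $\lambda\uparrow\bar E$ proves (b). ∎

### E. Proofs of Theorem 2 and Corollary 1

Here $\Gamma$ is the infimum of $F_2$.

*(a)* This follows from Lemma 4, since $\sqrt{1-\delta}>1-\delta$.

*(b)* Take $\theta=1$. In the second case of Lemma 5, call the central level $0$. Each law is then a mixture of the laws of the inputs $-\delta$, $0$ and $\delta$. These three laws form a private family, and by concavity in $W$ it suffices to consider them. In the first case of Lemma 5, Lemma 4 reduces the problem to the inputs $0$ and $\delta$, a subfamily of these three.

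By symmetry and convexity in $Q$, we may take the weights $(p/2,\,1-p,\,p/2)$. Then
$$F_2=\tfrac14\delta p^3+(1-sp)^3.$$
This is convex on $[0,1]$. With $u=1-s$, its derivative at $p=1$ is $\frac{3s}4(1+u-3u^2)$, which is negative because $u\ge2^{-1/3}$. The minimum is therefore at $p=1$ and equals $1-\frac34\delta$.

*(c)* For each symbol $y$, the values $W_j(y)$ lie in an interval of length $\delta$, outside which the integrand in (7) vanishes. Hence
$$\Delta(W(y))\le\delta\max_{0\le p\le1}(p-p^3)=\frac{2\delta}{3\sqrt3}.$$
For the most likely symbol of $W_1$, all the values are at least $1/3-\delta$. Taylor's theorem then gives $\Delta(W(y))=O(\delta^2)$ for that symbol, uniformly over families and weights. By (6), $\Gamma\ge1-\frac{4\delta}{3\sqrt3}-O(\delta^2)$.

Conversely, take the private family
$$(1-\delta,\delta,0),\qquad(1-\delta,0,\delta),\qquad(1-2\delta,\delta,\delta),$$
with weights $1-p$, $1-p$, $2p-1$ and $p=1/\sqrt3$. Each of the last two symbols has $\Delta=\delta(p-p^3)$, and the first has $\Delta\ge0$. Thus $\Gamma\le1-\frac{4\delta}{3\sqrt3}$.

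*(d)* With uniform weights, the family (5) gives
$$F_\rho=1-2\delta+3\delta(2/3)^{1+\rho}=1-2\delta\big(1-(2/3)^\rho\big).$$
In particular $F_2=1-\frac{10}9\delta<1-\delta$, so $r=1-\delta$.

*Corollary 1.* Since $(2/3)^{7/4}<1/2$, the same formula gives $F_{7/4}<1-\delta$. Lemma 1 thus applies with $\rho=7/4$ and any $\lambda<\Lambda$. If $c_G\Lambda\le1/8$, then (11) holds with $\mu=\lambda$. Hence $E^*\ge\Lambda$, and Theorem 1(a) gives the reverse inequality. ∎

### F. Proof of Theorem 3

Here $\rho=2/n\le1$.

**Part (a).** Take $M-1$ laws, each putting mass $1-\delta$ on a common symbol and mass $\delta$ on a symbol of its own. Uniform weights give $F_\rho=1-\delta+\delta(M-1)^{-\rho}$. This proves the upper bound on $r$.

For the lower bound, we first reduce any family to at most $M$ laws. The value $F_\rho$ is an increasing function of the vector $v=\sum_jQ_jW_j^a\in\mathbb R^M$, where powers are taken entrywise. This vector lies in the polytope spanned by the $W_j^a$, which does not contain the origin. Shrink $v$ toward the origin as far as the polytope allows. The resulting point lies in a face of dimension at most $M-1$. By Carathéodory's theorem, it is a convex combination of at most $M$ of the $W_j^a$.

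We may thus assume that there are at most $M$ laws. A single law gives $F_\rho=1$, so we may also assume that all $Q_j\in(0,1)$.

The function $\psi(p)=(1-p^\rho)/(1-p)$ is a chord slope of the concave function $p^\rho$, so it is nonincreasing. For a set $S$ of indices with total weight $p\in(0,1)$,
$$p-p^{1+\rho}=p(1-p)\psi(p)\le\sum_{j\in S}\sum_{l\notin S}Q_jQ_l\,\psi(Q_j).$$
For $p\in\{0,1\}$ both ends vanish. Substituting into (7) gives
$$\Delta(V)\le\sum_{j\ne l}Q_jQ_l\,\psi(Q_j)\,(V_j-V_l)_+ .$$
Now use (6) and $\sum_y(W_j(y)-W_l(y))_+\le\delta$:
$$1-F_\rho\le\delta\sum_jQ_j(1-Q_j)\psi(Q_j)=\delta\Big(1-\sum_jQ_j^{1+\rho}\Big)\le\delta(1-M^{-\rho}).$$

**Part (b), construction.** Label two adjacent levels $0$ and $1$. Let $k=\lceil\ln n\rceil$ and $p=1-e^{-\Lambda/k}$. For each set of $k$ coordinates, take the input equal to $p$ on that set and $0$ elsewhere. Each resulting law puts mass $(1-p)^k=1-\delta$ on the zero vector, so the family is private. Use uniform weights.

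A uniformly random $k$-set contains a given $j$-set with probability $\pi_j=\binom kj/\binom nj\le(k/n)^j$. Therefore
$$F_\rho=\sum_{j=0}^k\binom nj\pi_j^{1+\rho}p^j(1-p)^{k-j}\le\big(1-p+p(k/n)^\rho\big)^k.$$
Since $kp\ge\Lambda(1-\Lambda/(2k))$,
$$-\ln\Gamma\ge kp\big(1-(k/n)^{2/n}\big)\ge\frac{2\Lambda}n\big(\ln n-O(\ln\ln n)\big). \tag{12}$$

**Part (b), converse.** Take any private family in $\mathcal R_\ell$. We construct a law $R$ for use in (8).

The members of the family are product laws, and their marginals in each coordinate $t$ form a private family. By Lemma 5, these marginals are supported on three levels. For each of the three levels, pick a marginal that maximizes its mass, and let $\bar P_t$ be the average of the three picks. Fix one member $P^0$ of the family, and define
$$R_t=\Big(1-\frac1n\Big)P^0_t+\frac1n\bar P_t,\qquad R=\bigotimes_tR_t.$$
For every member $P$,
$$P_t\le3nR_t,\qquad P_t^0\le2R_t,\qquad\mathrm{TV}(P^0_t,R_t)\le\delta/n. \tag{13}$$

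Let $\mathsf h^2(P,P')=\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$, which is at most $2\,\mathrm{TV}(P,P')$. The affinity $\sum_y\sqrt{P(y)P^0(y)}$ is at least $1-\delta$ and equals $\prod_t(1-\frac12\mathsf h^2(P_t,P_t^0))$. Hence $\sum_t\mathsf h^2(P_t,P^0_t)\le2\Lambda$. With (13) and the triangle inequality for $\mathsf h$,
$$\sum_t\mathsf h^2(P_t,R_t)\le4\Lambda+4\delta\le8\Lambda. \tag{14}$$

Next we bound the mass on which $P_t/R_t$ is large. Put
$$\omega=256\ln(3n),\qquad S_t=\{y:P_t(y)>\omega R_t(y)\},\qquad\sigma=\sum_tP_t(S_t).$$
On $S_t$ we have $(\sqrt{P_t}-\sqrt{R_t})^2\ge P_t/4$, so (14) gives $\sigma\le32\Lambda$.

Consider the event that some coordinate $t$ falls in $S_t$. Its probability under $P$ is at least $1-e^{-\sigma}$. By (13), its probability under $P^0$ is at most $2\sigma/\omega\le64\Lambda/\omega$. Privacy and $\delta\le1/2$ then give
$$e^{-\sigma}\ge1-\delta-64\Lambda/\omega\ge(1-\delta)(1-128\Lambda/\omega).$$
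Since $-\ln(1-x)\le2x$ on $[0,1/2]$,
$$\sigma\le\Lambda\Big(1+\frac1{\ln(3n)}\Big). \tag{15}$$

Outside $S_t$ we use a standard comparison of relative entropy with Hellinger distance (cf. [17]):
$$v\ln v-v+1\le(3+\ln\omega)(\sqrt v-1)^2\qquad\text{for }0\le v\le\omega. \tag{16}$$
To check it, put $v=w^2$. For $w\le1$, the inequality $\ln w\le w-1$ bounds the left side by $(2w+1)(w-1)^2$. For $w\ge1$,
$$(3+\ln v)(w-1)^2-(v\ln v-v+1)=2(2w-1)(w-1-\ln w)\ge0.$$

Finally, write
$$\mathrm{KL}(P\|R)=\sum_t\sum_y\Big[P_t(y)\ln\frac{P_t(y)}{R_t(y)}-P_t(y)+R_t(y)\Big].$$
By (13), each term with $y\in S_t$ is at most $P_t(y)\ln(3n)$. The other terms are bounded through (16) and (14). With (15),
$$\mathrm{KL}(P\|R)\le\sigma\ln(3n)+8\Lambda(3+\ln\omega)\le\Lambda\big(\ln n+O(\ln\ln n)\big).$$
By (8), $-\ln\Gamma\le\frac{2\Lambda}n(\ln n+O(\ln\ln n))$, which matches (12). All implied constants are absolute. For large $n$ this value is below $\Lambda$, so $\bar E=-\ln\Gamma$. ∎
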